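\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}
\newcommand{\T}{^{\top}}
\newcommand{\eps}{\varepsilon}

\title{Information loss of the sample eigenvalues of a multivariate normal distribution: a non-asymptotic view}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much Fisher information on the eigenvalues of a normal covariance matrix is lost when the sample eigenvectors are discarded. For a fixed dimension and fixed simple eigenvalues, Sheena expressed the large sample limit of the loss through an embedding curvature. In logarithmic coordinates the limit is $K/2$, for an explicit matrix $K$ which diverges when eigenvalues meet. We prove that for every sample size $n$, every dimension and every simple spectrum, the loss lies between $(n/2)K\{(n+1)I+K\}^{-1}$ and an absolute constant times this matrix. We also prove that the relative error of the approximation $K/2$ is at most an absolute constant times $\|K\|/n$, in every direction. Consequently the sample eigenvalues retain asymptotically all the information if and only if $\|K\|/n\to0$, however the dimension and the spectrum vary with $n$.
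\end{abstract}

\noindent MSC(2020) \textit{Subject Classification}: Primary 62B10; Secondary 62H12, 60B20\\
\textit{Key words and phrases:} information loss, embedding curvature, Wishart matrix, high dimension, resolvent, Hermite expansion.

\section{Introduction}

Let $x_1,\ldots,x_n$ be independent observations from $N_p(0,\Sigma)$, $p\ge2$, where
\[
\Sigma=\Gamma\Lambda\Gamma\T,\qquad \Lambda=\diag(\lambda_1,\ldots,\lambda_p),\qquad \lambda_1>\cdots>\lambda_p>0,
\]
and $\Gamma$ is orthogonal. Let $l=(l_1,\ldots,l_p)$ be the decreasingly ordered eigenvalues of $S=\sum_i x_ix_i\T$. Inference on $\lambda$ is usually based on $l$ alone, although $l$ is not sufficient. The cost of this reduction is the information loss
\[
\Delta=\frac n2 I-J,
\]
where $(n/2)I$ and $J$ are the Fisher information matrices of $S$ and of $l$ for the parameter $(\log\lambda_1,\ldots,\log\lambda_p)$.

Using the theory of Efron \cite{Efron} and Amari \cite{Amari}, Sheena \cite[Proposition 4]{Sheena} found the limit of $\Delta$. In our coordinates his result is
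\begin{equation}\label{sheena}
\Delta=\frac12K+O(n^{-1}),\qquad
K_{ab}=\begin{cases}
\displaystyle\sum_{t\ne a}\frac{\lambda_t^2}{(\lambda_a-\lambda_t)^2},&a=b,\\[3mm]
\displaystyle-\frac{\lambda_a\lambda_b}{(\lambda_a-\lambda_b)^2},&a\ne b,
\end{cases}
\end{equation}
as $n\to\infty$ with $p$ and $\lambda$ fixed. He pointed out that the expansion breaks down near a multiple eigenvalue, because $K$ is unbounded there while $\Delta$ cannot exceed $(n/2)I$. The expansion also gives no control when $p$ grows with $n$.

The sample eigenvalues themselves have been analyzed in many other regimes. Takemura and Sheena \cite{TS} treat infinitely dispersed population eigenvalues. Onatski, Moreira and Hallin \cite{OMH} study the likelihood ratio of $l$ for a single spike in high dimension. Jirak and Wahl \cite{JW} give perturbation expansions under a relative rank condition, and Dinh, Le and Ho \cite{DLH} allow arbitrary gaps within a leading block of bounded size. Koltchinskii \cite{Kol} estimates trace functionals in terms of the effective rank. These papers do not evaluate the matrix $\Delta$ for a general spectrum, and to our knowledge \eqref{sheena} is the best available result on it.

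This paper improves \eqref{sheena} in two ways.
\begin{enumerate}
\item We determine $\Delta$ up to an absolute constant factor, in the order of positive semidefinite matrices, with no restriction on $n$, $p$, the gaps or the condition number (Proposition \ref{twosided}). The case $p>n$ is included.
\item We replace the remainder in \eqref{sheena} by a relative error of at most $C\|K\|/n$, where $C$ is an absolute constant (Proposition \ref{sharp}).
\end{enumerate}

Several ingredients of the proofs are borrowed. The lower bound is a projection argument in the manner of Bhattacharyya \cite{Bhat}. The upper bound uses the Gaussian Poincar\'e inequality and the leave-one-out resolvent method of Silverstein and Bai \cite{SB}. The weights in that proof are a finite sample analogue of the eigenvector overlap formula of Ledoit and P\'ech\'e \cite{LP}, and the small population eigenvalues are treated as a scalar shift, as in Bartlett et al.\ \cite{BLLT}. The sharp constant is obtained by Rao--Blackwellization of a statistic built on a subsample.

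Section \ref{sec:curv} relates $K$ to an exact identity for the score. Sections \ref{sec:any} and \ref{sec:sharp} contain the two main results, and Section \ref{sec:rem} describes what they leave open. The proofs are in the Appendix.

\section{Score and Embedding Curvature}\label{sec:curv}

We write $A\preceq B$ when $B-A$ is positive semidefinite. The symbols $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_k$ denote the Euclidean, operator, Frobenius and $L^k$ norms. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change from line to line. The relation $\asymp$ means equality up to such constants.

Since $\Delta$ does not depend on $\Gamma$, we take $\Gamma=I$. Then $(x_1,\ldots,x_n)=\Lambda^{1/2}Z$, where $Z$ is a $p\times n$ standard normal matrix with rows $z_1\T,\ldots,z_p\T$. The score for $\log\lambda_a$ is $\xi_a/2$, where
\[
\xi_a=|z_a|^2-n .
\]
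The score of $l$ is $E[\xi\mid l]/2$. Hence, for $v\in\mathbb R^p$,
\begin{equation}\label{var}
v\T\Delta v=\frac14\min_\Phi\Var(v\T\xi-\Phi),
\end{equation}
where $\Phi$ ranges over the square integrable functions of $l$.

Define a matrix $D$, with rows indexed by the pairs $a<b$, by
\[
(Dv)_{ab}=\frac{\lambda_bv_a-\lambda_av_b}{\lambda_a-\lambda_b}.
\]
Then $K=D\T D$. With $\theta_a=1/\lambda_a$ and $w_a=v_a/\lambda_a$ we have
\begin{equation}\label{laplace}
v\T Kv=\sum_{a<b}\frac{(w_a-w_b)^2}{(\theta_a-\theta_b)^2},\qquad
\frac1{(\theta_a-\theta_b)^2}\ge\min(\lambda_a,\lambda_b)^2 .
\end{equation}
Geometrically, $K$ is the square of the embedding $m$-curvature of the manifold of covariance matrices with spectrum $\lambda$, and $2\tr K$ is the statistical curvature of that manifold \cite[Corollary 1]{Sheena}. Put
\[
r_a=K_{aa},\qquad \kappa=\|K\|.
\]
Directly from the definitions,
\begin{equation}\label{kappa}
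r_a\ge a-1,\qquad 1\le p-1\le\max_ar_a\le\kappa\le2\max_ar_a .
\end{equation}

The curvature enters the finite sample problem because the law of $l$ is constant along this manifold. Differentiating twice along it gives the following result.

\begin{prop}\label{lower}
Let $V_{ab}=(z_a\T z_b)^2-\xi_a-\xi_b-n$ for $a<b$. For every $n\ge1$,
\begin{equation}\label{ward}
E[V_{ab}-(D\xi)_{ab}\mid l]=0,
\end{equation}
and consequently
\[
\Delta\succeq\Delta^\circ:=\frac n2K\{(n+1)I+K\}^{-1}.
\]
\end{prop}

By the Cram\'er--Rao inequality, a locally unbiased estimator $\hat\lambda(l)$ therefore satisfies
\[
\Cov(\Lambda^{-1}\hat\lambda)\succeq\frac2nI+\frac2{n(n+1)}K .
\]
Up to $O(n^{-3})$, the right side is the asymptotic variance given in \cite[Proposition 3]{Sheena} for the bias-corrected sample eigenvalues.

\section{Information Loss for an Arbitrary Sample Size}\label{sec:any}

Our first main result says that the identities \eqref{ward} always account for a fixed proportion of the loss.

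\begin{prop}\label{twosided}
There are absolute constants $C_0\ge1$ and $C$ such that, for all $n\ge1$, $p\ge2$ and $\lambda_1>\cdots>\lambda_p>0$,
\begin{equation}\label{upperK}
\Delta\preceq C_0K
\end{equation}
and
\begin{equation}\label{main}
\Delta^\circ\preceq\Delta\preceq C\Delta^\circ .
\end{equation}
\end{prop}

Thus the loss along a unit eigenvector of $K$ with eigenvalue $k$ is of order $\min(k,n)$. Unlike $K/2$, the matrix $\Delta^\circ$ remains meaningful as eigenvalues merge. For instance, let $n,p$ be fixed and $\lambda\to\mathbf 1=(1,\ldots,1)\T$. Then $K\lambda=\Delta\lambda=0$, and all the nonzero eigenvalues of $K$ diverge. Since $\Delta^\circ\preceq\Delta\preceq(n/2)I$, both $\Delta^\circ$ and $\Delta$ tend to $(n/2)(I-\mathbf 1\mathbf 1\T/p)$.

For an individual eigenvalue there is no need to diagonalize $K$.

\begin{coro}\label{cor}
The proportion of the information on $\lambda_a$ that is lost satisfies
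\begin{equation}\label{frac}
\frac{r_a}{n+3+3r_a}\le\frac{\Delta_{aa}}{n/2}\le\min\Bigl(1,\frac{2C_0r_a}{n}\Bigr).
\end{equation}
In particular, the scalar loss $IL=2\tr\Delta$ of \cite{Sheena} satisfies $IL\asymp\sum_a\min(n,r_a)$. Along any sequence of triples $(n,p,\lambda)$,
\[
\frac2nJ-I\to0\ \text{ in operator norm}\quad\Longleftrightarrow\quad\frac1n\max_ar_a\to0 .
\]
\end{coro}

By \eqref{kappa}, the condition $p=o(n)$ is necessary for this first order sufficiency, however well the eigenvalues are separated. It is also sufficient for $\lambda_a=2^{-a}$, where $r_a\asymp a$. For $\lambda_a=1/a$ we have $r_a\asymp a^2$, so the proportion lost on $\lambda_a$ is negligible exactly when $a=o(\sqrt n)$. If $\lambda_1=1+h$ and the other eigenvalues tend to one, then $r_1\to(p-1)/h^2$. The proportion \eqref{frac} then becomes of order one when $h$ decreases to the order $\sqrt{p/n}$, which is the scale of the phase transition of Baik, Ben Arous and P\'ech\'e \cite{BBP}.

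\section{Uniform Accuracy of the Curvature Formula}\label{sec:sharp}

Our second main result gives the exact leading term throughout the region of first order sufficiency.

\begin{prop}\label{sharp}
There is an absolute constant $C$ such that, for all $n\ge1$, $p\ge2$ and $\lambda_1>\cdots>\lambda_p>0$,
\[
\frac{n}{n+1+\kappa}\,\frac K2\preceq\Delta\preceq\Bigl(1+\frac{C\kappa}n\Bigr)\frac K2 .
\]
\end{prop}

For fixed $p$ and $\lambda$ this gives \eqref{sheena}. In general, whenever $\max_ar_a=o(n)$, the ratio of $v\T\Delta v$ to $v\T Kv/2$ tends to one uniformly over all $v$ not proportional to $\lambda$. Both forms vanish when $v$ is proportional to $\lambda$.

The condition is weaker than the one used to linearize the sample eigenvalues in \cite{JW}. That one requires $\sum_{b\ne a}\lambda_b/|\lambda_a-\lambda_b|$ to be small compared with $\sqrt n$. This sum is at least $\sqrt{r_a}$, and for $a=p$ it is at least $p-1$. So the relative rank condition can hold for all $a$ only if $p$ is small compared with $\sqrt n$, whereas Proposition \ref{sharp} covers $\lambda_a=2^{-a}$ for all $p=o(n)$.

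\section{Remark}\label{sec:rem}

\begin{enumerate}
\item The lower bounds are explicit, but we have not computed the constants in the upper bounds. We also have not identified the term that follows $K/2$ in Proposition \ref{sharp}.
\item Along eigenvectors of $K$ with eigenvalues much larger than $n$, almost all the information is lost. Proposition \ref{lower} bounds the small remainder from above. We do not determine its order.
\item The statistics $\Phi$ in the proofs depend on the point $\lambda$ at which the information is evaluated. They serve as trial functions in \eqref{var} and are not proposed as estimators.
\end{enumerate}

\section{Appendix}

\subsection{Facts on the normal distribution}

We use the following standard results. The constants $C(k)$ depend only on $k$, and only finitely many values of $k$ will occur.

\medskip\noindent
(G1) If $f$ is an integrable, locally Lipschitz, real or complex function of a standard normal vector, then $\|f-Ef\|_k\le C(k)\,\|\,|\nabla f|\,\|_k$ for $k\ge2$ \cite[Theorem 2.2]{Pisier}. For $k=2$ this is the Poincar\'e inequality, which holds with constant one.

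\medskip\noindent
(G2) Let $W$ be a $q\times n$ standard normal matrix, $q\le n$, with extreme singular values $\sigma_{\max}$ and $\sigma_{\min}$. Then $\|\sigma_{\max}\|_k\le C(k)\sqrt n$. If $q\le n/2$ and $n\ge4$, then $P(\sqrt n/\sigma_{\min}\ge2et)\le t^{-n/2}$ for $t\ge1$. See \cite[Section 10.1 and Proposition A.3]{HMT}. In particular $\|\sqrt n/\sigma_{\min}\|_k\le C(k)$ when $q\le n/2$ and $n\ge4k$.

\medskip\noindent
(G3) For $\alpha_b\ge0$, the operator norm of $\sum_b\alpha_b(z_bz_b\T-I_n)$ has $L^k$ norm at most
\[
C(k)\Bigl\{\bigl(n\textstyle\sum_b\alpha_b^2\bigr)^{1/2}+n\max_b\alpha_b\Bigr\}.
\]
Indeed, at a fixed unit vector the absolute value of the quadratic form exceeds $2(t\sum\alpha_b^2)^{1/2}+2t\max\alpha_b$ with probability at most $2e^{-t}$ \cite[Lemma 1]{LM}. Now take a union bound over a $1/4$-net of the sphere with at most $9^n$ points.

\medskip
Let $\mathcal H_d$ be the span of the Hermite polynomials in $Z$ of total degree $d$, and let $\Phi_d$ be the projection of $\Phi$ on $\mathcal H_d$. Put
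\[
P_{ab}=\xi_a\xi_b\quad(a\ne b),\qquad P_{aa}=\xi_a^2-4\xi_a-2n .
\]
Note that $V_{ab}=\sum_{j,k}(z_{aj}z_{ak}-\delta_{jk})(z_{bj}z_{bk}-\delta_{jk})$. We have $\xi_a\in\mathcal H_2$ and $P_{ab},V_{ab}\in\mathcal H_4$. Among $\xi_a$, $P_{aa}$, $P_{ab}$ and $V_{ab}$ with $a<b$, the only nonzero inner products are
\begin{equation}\label{gram}
\begin{gathered}
E\xi_a^2=2n,\qquad EP_{aa}^2=8n(n+2),\qquad EP_{ab}^2=4n^2,\\
EV_{ab}^2=2n(n+1),\qquad E[V_{ab}P_{ab}]=4n .
\end{gathered}
\end{equation}
Finally, near the true covariance the likelihood ratio is a smooth $L^2$-valued function of the parameter. So the expectation of a square integrable statistic may be differentiated under the integral sign.

\subsection{Proof of Proposition \ref{lower}}

Rotate $\Lambda$ through an angle $t$ in the $(a,b)$ coordinate plane, and put $\delta=\theta_a-\theta_b$. The likelihood ratio with respect to $t=0$ is
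\[
\exp\Bigl[\frac\delta2\bigl\{(S_{aa}-S_{bb})\sin^2t-S_{ab}\sin2t\bigr\}\Bigr].
\]
The law of $l$ does not depend on $t$. Hence the second derivative at zero, $\delta^2S_{ab}^2+\delta(S_{aa}-S_{bb})$, has conditional mean zero given $l$. Dividing it by $\delta^2\lambda_a\lambda_b=\delta(\lambda_b-\lambda_a)$ gives
\[
(z_a\T z_b)^2-n-\frac{\lambda_a\xi_a-\lambda_b\xi_b}{\lambda_a-\lambda_b}=V_{ab}-(D\xi)_{ab}.
\]
This proves \eqref{ward}.

Let $\psi=V-D\xi$. By \eqref{gram}, $\Cov(\psi)=2n\{(n+1)I+DD\T\}$. By \eqref{ward} and \eqref{gram}, $\Cov(\psi,v\T\xi-\Phi)=-2nDv$ for every $\Phi$ in \eqref{var}. Projecting on the span of the components of $\psi$, we get
\[
\Var(v\T\xi-\Phi)\ge2n\,v\T D\T\{(n+1)I+DD\T\}^{-1}Dv=4v\T\Delta^\circ v .
\]
The assertion follows from \eqref{var}. \qed

\subsection{Proof of Proposition \ref{twosided}}

We first check that \eqref{upperK} implies \eqref{main}. Write $v=v_-+v_+$, where $v_-$ and $v_+$ lie in the spectral subspaces of $K$ for $[0,n]$ and $(n,\infty)$. Since $0\preceq\Delta\preceq(n/2)I$,
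\[
v\T\Delta v\le2C_0v_-\T Kv_-+n|v_+|^2\le12C_0\,v\T\Delta^\circ v .
\]
The last step uses $nk/\{2(n+1+k)\}\ge\min(k,n)/6$ for $k\ge0$.

Next, the choice $\Phi=w_1\tr S$ in \eqref{var}, together with \eqref{laplace}, gives
\[
v\T\Delta v\le\frac n2\sum_a\lambda_a^2(w_a-w_1)^2\le\frac n2v\T Kv .
\]
It is therefore enough to prove \eqref{upperK} for $n\ge n_0$, where $n_0$ is a large absolute constant. We shall take $\Phi$ to be a linear combination of the sample eigenvalues. Eigenvalues with nearly the same mean will receive the same coefficient, which is a weighted average of the $w_a$.

\subsubsection*{Step 1. A bound valid for every spectrum}

Let $q=\min(p,\lfloor n/2\rfloor)$. Split $Z$ and $\Lambda$ into the blocks $Z_1,\Lambda_1$ for $a\le q$ and $Z_2,\Lambda_2$ for $a>q$. Define the $n\times n$ matrices
\[
N=\sum_{b>q}\lambda_b(z_bz_b\T-I_n),\qquad
Y=Z_1\T\Lambda_1Z_1+N=Z\T\Lambda Z-\Bigl(\sum_{b>q}\lambda_b\Bigr)I_n .
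\]
Let $y_1\ge\cdots\ge y_n$ be the eigenvalues of $Y$, with orthonormal eigenvectors $u_i$. For $i\le\min(n,p)$, the eigenvalue $y_i$ is almost surely simple and differs from $l_i$ by a constant. It is locally Lipschitz in $Z$, and
\begin{equation}\label{grad}
\nabla_{z_a}y_i=2\lambda_a(z_a\T u_i)u_i .
\end{equation}
If $p>q$, put
\[
\tau=n\lambda_{q+1}+\Bigl(n\sum_{b>q}\lambda_b^2\Bigr)^{1/2}.
\]
If $p=q$, then $N=0$, and for the moment $\tau>0$ is arbitrary.

\begin{lemma}\label{apriori}
There are a random variable $R\ge1$ and an absolute constant $L\ge1$ such that $\|R\|_{16}\le L$ and
\begin{gather}
\|N\|\le R\tau,\qquad n/R\le\sigma_{\min}(Z_1)^2\le\sigma_{\max}(Z_1)^2\le nR,\label{R1}\\
Z\T\Lambda^2Z\preceq\frac{R^2}n(Y^2+\tau^2I_n).\label{R2}
\end{gather}
\end{lemma}

\begin{proof}
Let $R_1$ be the maximum of
\[
1,\qquad\|N\|/\tau,\qquad\sqrt n\,\|\Lambda_2Z_2\|/\tau,\qquad\sigma_{\max}(Z_1)^2/n,\qquad n/\sigma_{\min}(Z_1)^2 .
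\]
Apply (G3) to the indices $b>q$, first with $\alpha_b=\lambda_b$ and then with $\alpha_b=\lambda_b^2$. Since $\lambda_b\le\tau/n$ for $b>q$ and $\sum_{b>q}\lambda_b^2\le\tau^2/n$, this bounds the moments of the second and third entries. By (G2) we conclude that $\|R_1\|_{32}\le C$. For any $u\in\mathbb R^n$,
\[
\sigma_{\min}(Z_1)\,|\Lambda_1Z_1u|\le|Z_1\T\Lambda_1Z_1u|\le|Yu|+\|N\|\,|u| .
\]
Adding the bound for $|\Lambda_2Z_2u|$ gives $|\Lambda Zu|\le2R_1^{3/2}n^{-1/2}(|Yu|+\tau|u|)$. Take $R=3R_1^2$.
\end{proof}

\subsubsection*{Step 2. Grouping the sample eigenvalues}

By \eqref{R1}, the minimax principle and Weyl's inequality,
\begin{equation}\label{weyl}
n\lambda_i/R-R\tau\le y_i\le Rn\lambda_i+R\tau\quad(i\le q),\qquad|y_i|\le R\tau\quad(i>q).
\end{equation}
Call an index $i\le\min(n,p)$ \emph{high} if $n\lambda_i>32L^2\tau$, and let $I_*$ be the set of the remaining indices $i\le\min(n,p)$. When $p=q$, we now fix $\tau$ so small that $I_*$ is empty.

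A high index satisfies $i\le q$. Since $E[1/R]\ge1/L$, \eqref{weyl} gives
\[
Ey_i\ge n\lambda_i/(2L)\ge16L\tau .
\]
By \eqref{grad}, \eqref{R2} and \eqref{weyl}, $|\nabla y_i|=2|\Lambda Zu_i|\le CR^2\sqrt n\,\lambda_i$. Thus (G1) yields
\begin{equation}\label{conc}
\|y_i-Ey_i\|_4\le Cn^{-1/2}Ey_i\qquad(i\text{ high}).
\end{equation}
For $j\ge0$ put
\[
s_j=16L\tau(1+n^{-1/2})^j,\qquad\eta_j=s_j/\sqrt n,\qquad\zeta_j=s_j-\sqrt{-1}\,\eta_j,
\]
and let $I_j$ be the set of high indices with $s_j\le Ey_i<s_{j+1}$. Let $\mathcal J=\{j:I_j\ne\emptyset\}$. This set has at most $n$ elements. For $j\in\mathcal J$ define
\[
T_j=\max_{i\in I_j}|\zeta_j-y_i|/\eta_j .
\]
Because the $y_i$ are ordered, the maximum is attained at the smallest or the largest element of $I_j$. Hence \eqref{conc} gives
\begin{equation}\label{T}
\|T_j\|_4\le C .
\end{equation}

\subsubsection*{Step 3. The weights}

For $j\in\mathcal J$ let
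\[
G_j=(\zeta_jI_n-Y)^{-1},\qquad\omega_j=E\tr G_j,\qquad M_j=\eta_j\im\omega_j>0,
\]
and
\begin{equation}\label{Ff}
F_{aj}=\lambda_a^2|G_jz_a|^2=\sum_{i=1}^n\frac{\lambda_a^2(z_a\T u_i)^2}{|\zeta_j-y_i|^2},\qquad
f_{aj}=\frac{M_j}{\eta_j^2|\theta_a-\omega_j|^2}.
\end{equation}

\begin{lemma}\label{weights}
For $1\le a\le p$ and $j\in\mathcal J$,
\[
\text{\rm(i) }\ cf_{aj}\le EF_{aj}\le\|F_{aj}\|_2\le Cf_{aj},\qquad
\text{\rm(ii) }\sum_{b=1}^pf_{bj}\ge cM_j,\qquad
\text{\rm(iii) }\sum_{k\in\mathcal J}f_{ak}\le C .
\]
\end{lemma}

\begin{proof}
In proving (i) and (ii) we drop the index $j$. Put
\[
g=\tr G,\qquad\hat M=\eta\im g=\eta^2\|G\|_F^2=\sum_i\frac{\eta^2}{|\zeta-y_i|^2},\qquad X=\eta|g-\omega| .
\]
Then $E\hat M=M$ and $|\hat M-M|\le X\le2n$. Since $\hat M\ge T^{-2}$, \eqref{T} and Jensen's inequality give $M\ge c$.

For real $y$ we have $(|y|+\tau)/|\zeta-y|\le1+(s+\tau)/\eta\le3\sqrt n$. So \eqref{R2} implies $\|\Lambda ZG\|\le3R$, and therefore
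\[
\eta|\nabla g|=2\eta\|\Lambda ZG^2\|_F\le6R\hat M^{1/2}.
\]
By (G1) and H\"older's inequality, $\|X\|_8^2\le C\|R\|_{16}^2\|\hat M\|_8\le C(M+\|X\|_8)$. As $M\ge c$, it follows that
\begin{equation}\label{X}
\|X\|_8\le C\sqrt M,\qquad\|\hat M\|_8\le CM .
\end{equation}

(i) Let $G'=(\zeta I_n-Y+\lambda_az_az_a\T)^{-1}$, which is independent of $z_a$, and let $Q=z_a\T G'z_a$. Then $\im Q=\eta|G'z_a|^2$. The rank one inversion formula gives $Gz_a=G'z_a/(1-\lambda_aQ)$, and
\begin{equation}\label{rankone}
\eta F_a=\im\frac1{\theta_a-Q},\qquad
|g-\tr G'|=\frac{|z_a\T G'^2z_a|}{|\theta_a-Q|}\le\frac1\eta .
\end{equation}
In particular $\eta^2\|G'\|_F^2=\eta\im\tr G'\le\hat M+1$. Given $G'$, the centered quadratic form $Q-\tr G'$ has $L^8$ norm at most $C\|G'\|_F$, by (G1). Combining this with \eqref{X} and \eqref{rankone}, we get
\begin{equation}\label{Q1}
\|\eta(Q-\omega)\|_8\le C\sqrt M .
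\end{equation}

We also need a lower bound on $\im Q$. Let $\Pi$ be the orthogonal projection on the orthogonal complement of $\{z_b:b\le q,\ b\ne a\}$. Then $\Pi z_a=\Pi(\zeta I_n-N')G'z_a$, where $N'=N$ if $a\le q$ and $N'=N-\lambda_az_az_a\T$ if $a>q$. In both cases $\|N'\|\le\tau(R+|z_a|^2/n)$. Since $\tau\le s$ and $|\zeta|\le2s$,
\[
\eta\im Q=\frac{s^2}n|G'z_a|^2\ge\frac{|\Pi z_a|^2}{n(2+R+|z_a|^2/n)^2}.
\]
The variable $|\Pi z_a|^2$ is chi-square with at least $n/2$ degrees of freedom, so $n/|\Pi z_a|^2$ is bounded in $L^8$ for $n\ge n_0$. By H\"older's inequality,
\begin{equation}\label{Q2}
\|(\eta\im Q)^{-1}\|_4\le C .
\end{equation}

For points $\alpha,\alpha'$ of the upper half plane, the ratio $|\alpha-\alpha'|^2/(\im\alpha\,\im\alpha')$ is unchanged by the map $\alpha\mapsto1/(\theta_a-\alpha)$. The images of $Q$ and $\omega$ have imaginary parts $\eta F_a$ and $\eta f_a$. Hence
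\[
\frac{F_a}{f_a}+\frac{f_a}{F_a}-2=\frac{(F_a-f_a)^2}{F_af_a}
\le\frac{|Q-\omega|^2}{\im Q\,\im\omega}
=\frac{|\eta(Q-\omega)|^2}{M\,\eta\im Q}.
\]
By \eqref{Q1} and \eqref{Q2}, the right side has $L^2$ norm at most $C$. Thus $\|F_a\|_2\le Cf_a$ and $E[f_a/F_a]\le C$. Jensen's inequality now gives $EF_a\ge cf_a$.

(ii) By Markov's inequality, \eqref{T} and \eqref{X}, there is a constant $C_1$ such that the event
\[
\Omega=\{R\le4L,\ T\le C_1,\ X\le C_1\sqrt M\}
\]
has probability at least $1/4$. Increase $n_0$ so that $n_0\ge4C_1^2$. Let $\hat M_+$ be the part of the sum $\hat M$ over the indices with $y_i\ge s/2$. Each of the other terms is at most $4/n$, so $\hat M_+\ge\hat M-4$. On $\Omega$, every $i\in I_j$ satisfies $y_i\ge s-C_1\eta\ge s/2$. Therefore, on $\Omega$,
\[
\hat M_+\ge\max\{C_1^{-2},\,M-C_1\sqrt M-4\}\ge cM .
\]
Also $\|N\|\le4L\tau\le s/4$ on $\Omega$. For $y_i\ge s/2$ this gives
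\[
|\Lambda Zu_i|\ge\frac{|Z_1\T\Lambda_1Z_1u_i|}{\sigma_{\max}(Z_1)}\ge\frac{s/4}{\sqrt{4Ln}}\ge c\eta .
\]
Consequently $\sum_bF_b=\sum_i|\Lambda Zu_i|^2/|\zeta-y_i|^2\ge c\hat M_+\ge cM$ on $\Omega$. Take expectations and use (i).

(iii) We claim that, for every real $y$,
\begin{equation}\label{grid}
\sum_{j\in\mathcal J}|\zeta_j-y|^{-2}\le\frac{Cn}{y^2+\tau^2}.
\end{equation}
If $y\notin[s_j/2,2s_j]$, then $|s_j-y|\ge\max(s_j,|y|)/2$, so the $j$th term is at most $8/(y^2+\tau^2)$. There are at most $n$ such terms. Other terms occur only if $y\ge\tau$. For them, $\eta_j$ and the spacings between the $s_j$ are at least $h=y/(2\sqrt n)$. Their sum is thus at most $2h^{-2}\sum_{k\ge0}(1+k^2)^{-1}\le Cn/y^2$. This proves \eqref{grid}. By \eqref{Ff}, \eqref{grid} and \eqref{R2},
\[
\sum_{j\in\mathcal J}F_{aj}\le Cn\lambda_a^2z_a\T(Y^2+\tau^2I_n)^{-1}z_a
\le Cn\|\Lambda Z(Y^2+\tau^2I_n)^{-1/2}\|^2\le CR^2 .
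\]
Take expectations and use (i).
\end{proof}

\subsubsection*{Step 4. The trial function}

Take $\Phi=\sum_{i\le\min(n,p)}\gamma_il_i$ with deterministic coefficients $\gamma_i$. Every $z_a$ lies in the span of the $u_i$ with $i\le\min(n,p)$. So \eqref{grad} gives
\[
\nabla_{z_a}(v\T\xi-\Phi)=2\lambda_a\sum_{i\le\min(n,p)}(w_a-\gamma_i)(z_a\T u_i)u_i .
\]
By \eqref{var} and the Poincar\'e inequality,
\begin{equation}\label{poin}
v\T\Delta v\le\sum_{i\le\min(n,p)}\ \sum_{a=1}^p(w_a-\gamma_i)^2e_{ai},\qquad e_{ai}=\lambda_a^2E(z_a\T u_i)^2 .
\end{equation}
We shall use the identity
\begin{equation}\label{mean}
\sum_a\alpha_a(w_a-\bar w)^2=\frac{\sum_{a<b}\alpha_a\alpha_b(w_a-w_b)^2}{\sum_a\alpha_a},\qquad
\bar w=\frac{\sum_a\alpha_aw_a}{\sum_a\alpha_a},
\end{equation}
which holds for any positive weights $\alpha_a$.

For $i\in I_j$, let $\gamma_i=\bar w$ with the weights $\alpha_a=f_{aj}$. By \eqref{Ff}, \eqref{T} and Lemma \ref{weights}(i),
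\[
\sum_{i\in I_j}e_{ai}\le\eta_j^2E[T_j^2F_{aj}]\le C\eta_j^2f_{aj}.
\]
For $a\ne b$, at least one of $|\theta_a-\omega_j|$ and $|\theta_b-\omega_j|$ is at least $|\theta_a-\theta_b|/2$. Hence
\[
\eta_j^2f_{aj}f_{bj}\le\frac{4M_j(f_{aj}+f_{bj})}{(\theta_a-\theta_b)^2}.
\]
By \eqref{mean} and Lemma \ref{weights}(ii), the high indices contribute to \eqref{poin} at most
\[
C\sum_{a<b}\frac{(w_a-w_b)^2}{(\theta_a-\theta_b)^2}\sum_{j\in\mathcal J}(f_{aj}+f_{bj}).
\]
This is at most $Cv\T Kv$, by Lemma \ref{weights}(iii) and \eqref{laplace}.

It remains to treat $I_*$ when it is not empty. In that case $p>q=\lfloor n/2\rfloor$. By \eqref{weyl}, $|y_i|\le CR\tau$ for $i\in I_*$. With $\Pi_*=\sum_{i\in I_*}u_iu_i\T$, \eqref{R2} gives
\[
\lambda_a^2|\Pi_*z_a|^2\le\|\Lambda Z\Pi_*\|^2\le CR^4\tau^2/n .
\]
The left side is also at most $\lambda_a^2|z_a|^2$. Therefore
\[
\sum_{i\in I_*}e_{ai}\le Cn\beta_a,\qquad\beta_a=\min(\lambda_a,\tau/n)^2 .
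\]
By the definition of $\tau$,
\[
\sum_a\beta_a\ge q\lambda_{q+1}^2+\sum_{b>q}\lambda_b^2\ge\frac{\tau^2}{6n}\ge\frac n6\max_a\beta_a .
\]
For $i\in I_*$, let $\gamma_i=\bar w$ with the weights $\alpha_a=\beta_a$. By \eqref{mean} and \eqref{laplace}, the contribution of $I_*$ to \eqref{poin} is at most
\[
C\sum_{a<b}\min(\beta_a,\beta_b)(w_a-w_b)^2\le Cv\T Kv .
\]
This proves \eqref{upperK}. \qed

\subsection{Proof of Corollary \ref{cor}}

The upper bound in \eqref{frac} follows from \eqref{upperK} and $\Delta\preceq(n/2)I$. For the lower bound, the Cauchy--Schwarz inequality gives
\[
r_a^2\le\bigl(K\{(n+1)I+K\}^{-1}\bigr)_{aa}\,\bigl\{(n+1)r_a+(K^2)_{aa}\bigr\}.
\]
Since $\lambda_a^2\le2(\lambda_a-\lambda_b)^2+2\lambda_b^2$, we have $\lambda_a^2/(\lambda_a-\lambda_b)^2\le2+2r_a$ for $b\ne a$. Thus
\[
(K^2)_{aa}=r_a^2+\sum_{b\ne a}K_{ab}^2\le r_a^2+r_a(2+2r_a),
\]
and Proposition \ref{lower} gives the lower bound. Summing \eqref{frac} over $a$ gives the order of $IL$. Finally, $I-(2/n)J=(2/n)\Delta$. If this tends to zero, then $\max_ar_a/n\to0$ by \eqref{frac}. The converse follows from \eqref{upperK} and \eqref{kappa}. \qed

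\subsection{Proof of Proposition \ref{sharp}}

The lower bound follows from Proposition \ref{lower}. For the upper bound we apply \eqref{upperK} to a subsample of size comparable to $\kappa$, and then average over rotations of the whole sample.

For $\eps\in\mathbb R^p$ near zero, let $E_\eps$ denote expectation when $z_a\sim N_n(0,(1+\eps_a)I_n)$ independently. The first and second derivatives of the likelihood ratio at zero are $\xi_a/2$ and $P_{ab}/4$. So for square integrable $\Phi$,
\begin{equation}\label{taylor}
E_\eps\Phi=E\Phi+\frac12\sum_a\eps_aE[\Phi\xi_a]+\frac18\sum_{a,b}\eps_a\eps_bE[\Phi P_{ab}]+O(|\eps|^3).
\end{equation}
This expansion is used only to identify derivatives at zero, so its remainder need not be uniform. We write $\Phi_{\ge6}=\sum_{d\ge6}\Phi_d$.

\begin{lemma}\label{low}
Let $n\ge2$, and let $\Phi$ be a square integrable function of $l$ with $E_\eps\Phi=v\T\eps+O(|\eps|^3)$. Then
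\[
v\T\Delta v\le\frac12v\T Kv+\frac{n^2}4\|\Phi_{\ge6}\|_2^2 .
\]
\end{lemma}

\begin{proof}
The function $\Phi$ is invariant under $Z\mapsto ZO$ for $O\in O(n)$, and under each sign change $z_a\mapsto-z_a$. The same is then true of every $\Phi_d$, and the odd components vanish. An $O(n)$-invariant polynomial in $Z$ is a polynomial in the inner products $z_a\T z_b$. Taking the sign changes into account, we see that $\Phi_2$ lies in the span of the $\xi_a$, and $\Phi_4$ lies in the span of the $P_{ab}$ and $V_{ab}$.

By \eqref{taylor}, $E\Phi=0$, $E[\Phi\xi_a]=2v_a$ and $E[\Phi P_{ab}]=0$. Hence $\Phi_2=v\T\xi/n$. By \eqref{gram}, the variables $\tilde V_{ab}=V_{ab}-P_{ab}/n$, $a<b$, are orthogonal to each other and to all the $P$'s, and $E\tilde V_{ab}^2=2(n-1)(n+2)$. So $\Phi_4$ lies in their span. By \eqref{ward}, $E[\Phi\tilde V_{ab}]=2(Dv)_{ab}$. Therefore
\[
\|\Phi_4\|_2^2=\frac{2v\T Kv}{(n-1)(n+2)}\le\frac{2v\T Kv}{n^2}.
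\]
Now use $n\Phi$ as the trial function in \eqref{var}.
\end{proof}

\begin{lemma}\label{average}
Let $n\ge n_0$ and $k\le n/2$. Let $U$ be a square integrable function of the first $k$ columns of $Z$, and let $\bar U(Z)=\int U(ZO)\,dO$, where $dO$ is the Haar probability measure on $O(n)$. Then
\[
\|\bar U_{\ge6}\|_2^2\le C(k/n)^3\|U_{\ge6}\|_2^2 .
\]
\end{lemma}

\begin{proof}
Averaging commutes with the projections on the $\mathcal H_d$, so we may assume $U=U_{\ge6}$. By invariance,
\[
\|\bar U\|_2^2=\int E[U(Z)U(ZO)]\,dO .
\]
Fix $O$, and let $O_{11}$ be its upper left $k\times k$ block. In each row, the first $k$ entries of $Z$ and those of $ZO$ have cross-covariance $O_{11}$. In the bases of left and right singular vectors of $O_{11}$, these entries form independent standard normal pairs with correlations at most $\|O_{11}\|\le1$. For a pair with correlation $\rho$, the normalized Hermite polynomials of degrees $d$ and $d'$ have inner product $\delta_{dd'}\rho^d$. Expanding $U$ in the two bases and applying the Cauchy--Schwarz inequality, we get
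\[
|E[U(Z)U(ZO)]|\le\|O_{11}\|^6\|U\|_2^2 .
\]
The first $k$ rows of a Haar matrix are distributed as $(WW\T)^{-1/2}W$, with $W$ a $k\times n$ standard normal matrix. In this representation $\|O_{11}\|\le\|W'\|/\sigma_{\min}(W)$, where $W'$ consists of the first $k$ columns of $W$. By (G2) and H\"older's inequality, $\int\|O_{11}\|^6dO\le C(k/n)^3$.
\end{proof}

Put $m=\lceil4C_0\kappa\rceil$. Since $\kappa\ge1$, we have $\max(4m,n_0)\le C\kappa$. If $n<\max(4m,n_0)$, then $\kappa/n\ge c$, and the upper bound follows from \eqref{upperK}. Assume from now on that $n\ge\max(4m,n_0)$.

Let $\xi^{(m)}$, $P^{(m)}_{ab}$, $l^{(m)}$, $J_m$ and $\Delta_m$ refer to the first $m$ observations. By \eqref{upperK}, $\Delta_m\preceq C_0K\preceq(m/4)I$, so $J_m\succeq(m/4)I$. Define
\[
\Psi=\frac12J_m^{-1}E[\xi^{(m)}\mid l^{(m)}].
\]
This is a fixed function of $l^{(m)}$, computed at $\eps=0$. It satisfies
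\begin{equation}\label{Psi1}
E\Psi=0,\qquad\Cov(\Psi,\xi^{(m)})=2I,\qquad\Cov(\Psi)=J_m^{-1}\preceq\frac4mI .
\end{equation}
Since $J_m$ and $\Delta_m$ commute,
\begin{equation}\label{Psi2}
\Cov\Bigl(\Psi-\frac{\xi^{(m)}}m\Bigr)=J_m^{-1}-\frac2mI=\frac2mJ_m^{-1}\Delta_m\preceq\frac8{m^2}\Delta_m\preceq\frac{8C_0}{m^2}K .
\end{equation}

Fix $v$, and let $B$ be the symmetric matrix with entries $B_{ab}=E[v\T\Psi\,P^{(m)}_{ab}]/8$. By \eqref{taylor} and \eqref{Psi1},
\[
E_\eps\Psi=\eps+O(|\eps|^2),\qquad E_\eps[v\T\Psi]=v\T\eps+\eps\T B\eps+O(|\eps|^3).
\]
The $P^{(m)}_{ab}$, $a\le b$, are orthogonal to each other and to $\xi^{(m)}$, and their squared norms are at most $24m^2$. Bessel's inequality and \eqref{Psi2} therefore give
\begin{equation}\label{B}
\|B\|_F^2\le Cv\T Kv .
\end{equation}

Let $\Psi'$ be the same statistic as $\Psi$, computed from $x_{m+1},\ldots,x_{2m}$. We remove the quadratic term of the bias by setting
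\[
U=v\T\Psi-\Psi\T B\Psi' .
\]
Since $\Psi$ and $\Psi'$ are independent, $E_\eps U=v\T\eps+O(|\eps|^3)$. By independence and \eqref{Psi1}, $E(\Psi\T B\Psi')^2\le16\|B\|_F^2/m^2$. Together with \eqref{Psi2} and \eqref{B}, this gives
\[
\|U_{\ge6}\|_2^2\le\|U-v\T\xi^{(m)}/m\|_2^2\le Cm^{-2}v\T Kv .
\]

The statistic $U$ is unchanged when all the observations are multiplied by the same orthogonal matrix. Hence $\bar U$, as a function of the data matrix $\Lambda^{1/2}Z$, is invariant under orthogonal multiplication on both sides. It is thus a function of $l$. Moreover $E_\eps\bar U=E_\eps U$, because $Z\mapsto ZO$ preserves the law of $Z$ for every $\eps$. Lemma \ref{low} with $\Phi=\bar U$ and Lemma \ref{average} with $k=2m$ now yield
\[
v\T\Delta v\le\frac12v\T Kv+Cn^2\Bigl(\frac mn\Bigr)^3\frac{v\T Kv}{m^2}
\le\frac12\Bigl(1+\frac{C\kappa}n\Bigr)v\T Kv .
\]
This completes the proof. \qed

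\end{document}
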